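\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iH}{\boldsymbol{H}}
\newcommand{\ix}{\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{On the Optimal Gerschgorin Scaling and the Best Computable Parameters in the $\alpha$BB Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$BB method convexifies a function by shifting the diagonal of its interval Hessian matrix. We prove Hlad\'{i}k's conjecture that his local improvement algorithm finds the optimal scaling vector for the Gerschgorin inclusion, and show that his necessary optimality conditions are sufficient. We also characterize when the resulting shift is the best of all valid shifts. For the remaining matrices, we analyze a semidefinite program that applies the scaled inclusion to the radius matrix only. It comes within the factor $\kappa=1.1942\ldots$ of every valid shifted diagonal. No polynomial-time method achieves a smaller constant unless $\mathrm{P}=\mathrm{NP}$.
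\end{abstract}

\section{Introduction}

Branch \& bound methods of global optimization discard a box once a lower bound shows that it contains no minimizer. The $\alpha$BB method \cite{Adj1998,And1995} obtains such bounds from convex underestimators. Given a twice-differentiable function $f$ on a box $\ix=[\underline{x},\overline{x}]\subset\R^n$ with center $x^c$ and radius $r=\frac12(\overline{x}-\underline{x})>0$, it uses
$$
g(x):=f(x)-\sum_{i=1}^n\alpha_i(\overline{x}_i-x_i)(x_i-\underline{x}_i),
\qquad \alpha\geq0.
$$
The difference $f-g$ is largest at $x^c$. Its value there,
$$
\delta(\alpha):=\sum_{i=1}^n\alpha_ir_i^2,
$$
is called the maximum separation distance.

Suppose that the Hessians of $f$ on $\ix$ lie in a symmetric interval matrix $\iH$, that is, in the set of symmetric matrices $A$ with $\underline{h}_{ij}\leq a_{ij}\leq\overline{h}_{ij}$. We call $\alpha\geq0$ \emph{valid} if $A+2\diag(\alpha)\succeq0$ for all $A\in\iH$. These are exactly the vectors that make $g$ convex for every such $f$. Let $\delta^*$ be the minimum of $\delta(\alpha)$ over valid $\alpha$. Deciding validity is co-NP-hard \cite{Nem1993}, so one works with sufficient conditions.

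The standard one is the scaled Gerschgorin inclusion \cite{Adj1998}. Let $H$ be the real matrix with $h_{ii}=\underline{h}_{ii}$ and $h_{ij}=-\max\{|\underline{h}_{ij}|,|\overline{h}_{ij}|\}$ for $i\neq j$. Every scaling vector $d>0$ gives a valid vector $\alpha(d)$ by
$$
\alpha_i(d):=\max\Big\{0,-\frac{(Hd)_i}{2d_i}\Big\}.
$$
We put $\delta_G:=\inf_{d>0}\delta(\alpha(d))$ and call $d$ \emph{optimal} if it attains this value.

Hlad\'{i}k \cite{Hla2015} proved that $d=r$ is optimal when $Hr\leq0$. For the general case he gave two local improvement methods and three necessary optimality conditions, and he conjectured that the second method always returns an optimum. We are not aware of a published proof. Other ways of computing or refining $\alpha$ were proposed in \cite{Ner2019,Skj2014,Zer2024}. The strongest general guarantee known to us for a tractable validity test is the matrix cube theorem of Ben-Tal and Nemirovski \cite{Ben2002}, which loses the factor $\pi/2$ in the radii of the intervals. In the $\alpha$BB method the radii are fixed, and any loss must be paid on the diagonal. The direct conversion of their theorem, given below, loses the factor $2-2/\pi\approx1.363$ there.

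We first prove the conjecture, together with a necessary and sufficient optimality condition (Theorem~\ref{thmConj}), and determine when $\delta_G=\delta^*$ (Proposition~\ref{propSign}). In general, $\delta_G$ can be much larger than $\delta^*$. We then show that the value $\delta_S\leq\delta_G$ of a semidefinite program, whose solutions are valid, satisfies
\begin{align}\label{mainBound}
\delta_S\leq\kappa\,\delta^*+\frac{\kappa-1}{2}\sum_{i=1}^nh_{ii}r_i^2,
\qquad \kappa=1.1942\ldots,
\end{align}
for every interval matrix (Theorem~\ref{thmKappa}). Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method can lower either coefficient in \eqref{mainBound} (Theorem~\ref{thmHard}).

\section{Optimal $d$ and nearly optimal $\alpha$}

Inequalities and absolute values of vectors and matrices are taken entrywise, $\succeq$ is the semidefinite order, $e$ is the vector of ones, and $t_+=\max\{t,0\}$. Let $C$ and $\Delta$ be the midpoint and the radius of $\iH$ with their diagonals replaced by zeros, and let $h=(h_{11},\dots,h_{nn})^T$. Then $H=\diag(h)-|C|-\Delta$. Minimizing entry by entry gives
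\begin{align}\label{minForm}
\min_{A\in\iH}x^TAx=x^T\diag(h)x+x^TCx-|x|^T\Delta|x|.
\end{align}
Hence $\alpha\geq0$ is valid if and only if
\begin{align}\label{valid}
x^T\diag(h+2\alpha)x+x^TCx-|x|^T\Delta|x|\geq0\quad\forall x\in\R^n.
\end{align}

\subsection*{Optimality condition for $d$}

Indices $i\neq j$ are \emph{adjacent} in a symmetric matrix $M$ if $m_{ij}\neq0$, and $M$ is \emph{irreducible} if the resulting graph is connected. We need a standard fact on M-matrices.

\begin{lemma}\label{lemM}
Let $M$ be symmetric with nonpositive off-diagonal entries, and let $Md\geq0$ for some $d>0$. Then $M\succeq0$. If $M$ is irreducible, then $x^TMx=0$ only if $x$ is a multiple of $d$. If, in addition, $Md\neq0$, then $M^{-1}$ exists and has positive entries.
\end{lemma}

\begin{proof}
The first two claims follow from the identity
$$
x^TMx=\sum_i\frac{(Md)_i}{d_i}x_i^2
 +\sum_{i<j}|m_{ij}|d_id_j\Big(\frac{x_i}{d_i}-\frac{x_j}{d_j}\Big)^2.
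$$
In the last case $d^TMd>0$, so $M$ is positive definite. For large $t$, the matrix $N=I_n-M/t$ is nonnegative and irreducible, with spectral radius less than one. Thus $M^{-1}=t^{-1}\sum_{k\geq0}N^k>0$.
\end{proof}

The problem of finding an optimal $d$ separates over the irreducible diagonal blocks of $H$. In this and the next two subsections we therefore assume that $H$ is irreducible. Consider the condition
\begin{align}\label{cond}
0<d\leq r,\qquad Hd\leq0,\qquad d_i=r_i\ \text{ whenever }\ (Hd)_i<0.
\end{align}
A vector satisfying it serves as its own dual certificate. The same sign structure is behind the exactness of the semidefinite relaxations in \cite{Kim2003,Zha2000}.

\begin{proposition}\label{propSuff}
If $d$ satisfies \eqref{cond}, then $\delta_G=-\frac12d^THd$, and the optimal scaling vectors are exactly the positive multiples of $d$.
\end{proposition}

\begin{proof}
We have $2\alpha_i(d)d_i=-(Hd)_i$, and $\alpha_i(d)>0$ only if $d_i=r_i$. Hence
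$$
\delta(\alpha(d))=\sum_i\alpha_i(d)d_i^2=-\tfrac12d^THd.
$$
Let $d'>0$ be arbitrary and put $M=H+2\diag(\alpha(d'))$. Then $Md'\geq0$, so Lemma~\ref{lemM} gives
$$
\delta(\alpha(d'))\geq\sum_i\alpha_i(d')d_i^2
=\tfrac12d^TMd-\tfrac12d^THd\geq-\tfrac12d^THd.
$$
Equality forces $d^TMd=0$, and then $d$ is a multiple of $d'$ by the same lemma. Conversely, $\alpha(td)=\alpha(d)$ for all $t>0$.
\end{proof}

\subsection*{Local improvements}

Algorithm~\ref{alg} is the method called Local improvement II in \cite{Hla2015}. Here $H_I$ and $d_I$ denote the principal submatrix and the subvector indexed by $I$. Condition \eqref{cond} is a linear complementarity problem in $r-d$, and the algorithm is closely related to Chandrasekaran's method \cite{Cha1970} for such problems. The bound on the number of iterations in the next theorem was already observed in \cite{Hla2015}.

\begin{algorithm}[ht]
\caption{(Local improvement II of \cite{Hla2015})}\label{alg}
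\begin{algorithmic}[1]
\STATE $d:=r$;
\WHILE{$Hd$ has both a positive and a negative entry}
\STATE $I:=\{i:(Hd)_i>0\}$;
\STATE as long as some $j\notin I$ with $(Hd)_j=0$ is adjacent to an index in $I$, add $j$ to $I$;
\STATE $a:=(-\sum_{j\notin I}h_{ij}d_j)_{i\in I}$ and $d_I:=H_I^{-1}a$;
\ENDWHILE
\RETURN $d$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thmConj}
Algorithm~\ref{alg} returns an optimal scaling vector $d^*$ after at most $n-1$ iterations. If $H$ is not positive semidefinite, then $\max_id^*_i/r_i=1$, and the following are equivalent for every $d>0$ with $\max_id_i/r_i=1$:
\begin{enumerate}[(i)]
\item $d$ is optimal;
\item $d$ satisfies \eqref{cond};
\item $d=d^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $N(d)=\{i:(Hd)_i<0\}$. We show that the algorithm maintains
\begin{align}\label{inv}
0<d\leq r,\qquad d_i=r_i\quad\forall i\in N(d).
\end{align}
This holds at the start. Consider an iteration that takes $d$ to $d'$. The set $N(d)$ is nonempty and disjoint from $I$. Let $K$ be a connected component of the subgraph induced by $I$. Since $H$ is irreducible, $K$ has a neighbor outside $K$, and this neighbor lies outside $I$. Thus $a_K\geq0$ and $a_K\neq0$. Further,
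$$
H_Kd_K=(Hd)_K+a_K\geq a_K,
$$
so $H_K^{-1}>0$ by Lemma~\ref{lemM}. The matrix $H_I$ is block diagonal with blocks $H_K$. Hence the update is well defined, and
$$
d'_K=H_K^{-1}a_K>0,\qquad d_K-d'_K=H_K^{-1}(Hd)_K\geq0.
$$

For $j\in I$ we have $(Hd')_j=0$. For $j\notin I\cup N(d)$ we have $(Hd')_j=(Hd)_j=0$, because $j$ has no neighbor in $I$. Therefore $N(d')\subseteq N(d)$. The entries indexed by $N(d)$ were not changed, so $d'$ satisfies \eqref{inv}. If $N(d')=N(d)$, then $Hd'\leq0$ and the algorithm stops. Since $1\leq|N(d)|\leq n-1$ at the start of each iteration, there are at most $n-1$ iterations.

If the output satisfies $Hd^*\geq0$, then $\alpha(d^*)=0$. So $d^*$ is optimal, and $H\succeq0$ by Lemma~\ref{lemM}. Otherwise $Hd^*\leq0$ and $N(d^*)\neq\emptyset$. Then \eqref{inv} shows that $d^*$ satisfies \eqref{cond} and that $\max_id_i^*/r_i=1$. All claims now follow from Proposition~\ref{propSuff}.
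\end{proof}

This proves the conjecture of \cite{Hla2015}. That paper normalizes $r=e$ and restricts the search to vectors with $Hd\leq0$. Its first two necessary conditions say that $d$ is constant on $N(d)$ and not larger elsewhere. Up to a multiple of $d$ this is \eqref{cond}, so these two conditions are already sufficient.

The other method of \cite{Hla2015}, Local improvement I, starts at $d=r$ and visits the indices cyclically. Whenever $(Hd)_i>0$, which forces $h_{ii}>0$, it decreases $d_i$ by $(Hd)_i/h_{ii}$. It need not terminate, but it has the right limit.

\begin{proposition}
If $H$ is not positive semidefinite, then Local improvement I converges to $d^*$.
\end{proposition}

\begin{proof}
If $d\geq d^*$, then the updated entry is
$$
\frac1{h_{ii}}\sum_{j\neq i}|h_{ij}|d_j\geq\frac1{h_{ii}}\sum_{j\neq i}|h_{ij}|d^*_j\geq d_i^*,
$$
where we used $Hd^*\leq0$. So the iterates decrease to a limit $\bar d$ with $d^*\leq\bar d\leq r$. The steps tend to zero, whence $H\bar d\leq0$. An update of $d_i$ makes $(Hd)_i$ zero, and updates of other entries cannot decrease $(Hd)_i$. Thus $\bar d_i<r_i$ implies $(H\bar d)_i\geq0$. So $\bar d$ satisfies \eqref{cond}, and $\bar d=d^*$ by Theorem~\ref{thmConj}.
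\end{proof}

\subsection*{Comparison with other underestimators}

Let $A\in\iH$ and $|z|\leq r$, and consider $f(x)=\frac12(x-x^c)^TA(x-x^c)$. Every convex function $g\leq f$ on $\ix$ satisfies $2g(x^c)\leq f(x^c+z)+f(x^c-z)$, that is,
\begin{align}\label{envelope}
f(x^c)-g(x^c)\geq-\tfrac12z^TAz.
\end{align}
In particular, $\delta^*\geq-\frac12z^TAz$. Whether this bound reaches $\delta_G$ depends only on the signs in $C$. Sign conditions of the same kind appear in \cite{Soj2014}.

\begin{proposition}\label{propSign}
Suppose that $H$ is not positive semidefinite. Then $\delta_G=\delta^*$ if and only if there is $s\in\{\pm1\}^n$ such that $s_is_jc_{ij}\leq0$ for all $i,j$. In this case, some quadratic function with Hessian in $\iH$ has no convex underestimator of any form with maximum separation distance less than $\delta_G$.
\end{proposition}

\begin{proof}
Given such an $s$, put $S=\diag(s)$, $A=SHS$ and $z=Sd^*$. The off-diagonal entries of $A$ are $c_{ij}-s_is_j\Delta_{ij}$, so $A\in\iH$. Moreover, $-\frac12z^TAz=\delta_G$ by Proposition~\ref{propSuff}. Now \eqref{envelope} gives both $\delta^*=\delta_G$ and the last claim.

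Suppose that no such $s$ exists. Put $\alpha=\alpha(d^*)\neq0$ and $M=H+2\diag(\alpha)$, so that $Md^*=0$. The left-hand side of \eqref{valid} equals
$$
|x|^TM|x|+\big(x^TCx+|x|^T|C||x|\big),
$$
and both terms are nonnegative. Let $x\neq0$. By Lemma~\ref{lemM}, the first term vanishes only if $|x|$ is a positive multiple of $d^*$. Then $x$ has no zero entry, so $c_{ij}x_ix_j>0$ for some $i,j$, and the second term is positive. Hence the sum has a positive minimum on the unit sphere. A positive entry of $\alpha$ can thus be decreased without losing validity, and $\delta^*<\delta_G$.
\end{proof}

The sign condition is tested by one traversal of the graph of $C$. It holds, for instance, when $C\leq0$ or when this graph is a forest.

\begin{example}
The matrix
$$
H=\begin{pmatrix}8&-1&-6\\-1&-2&0\\-6&0&6\end{pmatrix}
$$
with $r=e$ is taken from \cite{Hla2015}. For $d=(\frac12,1,\frac12)^T$ we get $Hd=(0,-\frac52,0)^T$, so \eqref{cond} holds and $\delta_G=\frac54$. The graph of $H$ is a path. Whichever $\iH$ gave rise to $H$, no convex underestimator can guarantee a distance below $\frac54$ from the knowledge of $\iH$ alone.
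\end{example}

\subsection*{Scaling the radius only}

From now on $\iH$ is arbitrary. By Proposition~\ref{propSign}, the optimally scaled inclusion loses only because it ignores the signs in $C$. So we keep $C$ intact and consider the semidefinite program
\begin{align}\label{sdp}
\delta_S:=\min\ \delta(\alpha)\ \ \text{subject to}\ \
\alpha\geq0,\ \ \diag(\beta)\succeq\Delta,\ \ C+\diag(h+2\alpha-\beta)\succeq0.
\end{align}
We call $\alpha$ \emph{certified} if it is feasible together with some $\beta\in\R^n$. The program itself is not new. It is a compact form of the matrix cube relaxation \cite{Ben2002}, and fixing $\beta=\Delta e$ gives the semidefinite method of \cite{Adj1998}. It has explicit strictly feasible points, and $0\leq\beta\leq h+2\alpha$ bounds its sublevel sets. Hence a feasible point within any prescribed accuracy of the optimum can be computed in polynomial time.

A certified vector is valid: evaluate the first matrix inequality at $|x|$ and the second at $x$, and add them to obtain \eqref{valid}. Moreover, every $\alpha(d)$ is certified. Indeed, the Gerschgorin choice $\beta_i=(\Delta d)_i/d_i$ satisfies $\diag(\beta)\succeq\Delta$ by Lemma~\ref{lemM}. Since $h_{ii}+2\alpha_i(d)-\beta_i\geq(|C|d)_i/d_i$, the second matrix inequality follows from the same lemma and $x^TCx\geq-|x|^T|C||x|$. Thus
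$$
\delta^*\leq\delta_S\leq\delta_G.
$$

\begin{example}
Let $n$ be even, $r=e$, $h=0$, and let all off-diagonal intervals be $[1-\rho,1+\rho]$. The vector $d=e$ satisfies \eqref{cond}, so $\delta_G=\frac n2(1+\rho)(n-1)$. In \eqref{sdp} we can take $\beta=\rho(n-1)e$ and $2\alpha=\beta+e$. A vector $z\in\{\pm1\}^n$ with $e^Tz=0$ gives a matching lower bound through \eqref{minForm} and \eqref{envelope}. Hence $\delta^*=\delta_S=\frac n2(1+\rho(n-1))$. For $\rho=0$, even the optimal scaling overestimates $\delta^*$ by the factor $n-1$.
\end{example}

The loss of \eqref{sdp} is governed by the following constant. Let $\xi$ be a standard normal variable. The function $t\mapsto\E\max\{|\xi|,t\}$ is continuous and strictly increasing on $[0,1]$. It equals $\sqrt{2/\pi}$ at $0$ and exceeds $1$ at $1$. So we can define $\theta\in(0,1)$, $\omega$ and $\kappa$ by
$$
\E\max\{|\xi|,\theta\}=1,\qquad
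\omega:=\Pr(|\xi|>\theta),\qquad
\kappa:=\E\max\{\xi^2,\theta^2\}.
$$
Numerically, $\theta=0.7271\ldots$, $\omega=0.4671\ldots$ and $\kappa=1.1942\ldots$ We have
\begin{align}\label{ident}
\E(|\xi|-\theta)_+=1-\theta,\qquad
\E\,|\xi|(|\xi|-\theta)_+=\omega,\qquad
\kappa=\theta+\omega.
\end{align}
The first identity restates the definition of $\theta$, and the second is an integration by parts. The third follows from $\max\{\xi^2,\theta^2\}=\theta\max\{|\xi|,\theta\}+|\xi|(|\xi|-\theta)_+$.

\begin{theorem}\label{thmKappa}
If $\alpha$ is valid, then the vector $\alpha'$ defined by
$$
h+2\alpha'=\kappa(h+2\alpha)
$$
is certified. Consequently, \eqref{mainBound} holds. In particular, $\delta_S\leq\kappa\delta^*$ whenever $\sum_ih_{ii}r_i^2\leq0$.
\end{theorem}

As in \cite{Ben2002}, the proof tests \eqref{valid} on a random vector built from a dual solution. We raise the small entries of a Gaussian vector to the level $\theta$, and randomize the signs so that the covariances of distinct entries are preserved. Random signs with prescribed means are a familiar rounding device; see, e.g., \cite{Cha2004}.

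\begin{proof}
Put $p=h+2\alpha$. Substituting the unit vectors in \eqref{valid} gives $p\geq0$, so $\alpha'=\alpha+\frac{\kappa-1}2p\geq0$. It remains to show that $\kappa p$ belongs to
$$
\mathcal K:=\{\beta+\gamma:\ \diag(\beta)\succeq\Delta,\ C+\diag(\gamma)\succeq0\}.
$$
Since $C$ and $\Delta$ have zero diagonals, $\mathcal K$ is a sum of two nonempty closed convex subsets of the nonnegative orthant. It is therefore closed and convex. It is also invariant under adding nonnegative vectors.

Suppose that $\kappa p\notin\mathcal K$. By separation, there is $w\geq0$ with $\kappa w^Tp<\inf_{u\in\mathcal K}w^Tu$. Adding a small positive multiple of $e$ to $w$ does not decrease the infimum, so we may assume that $w>0$. Put $d_i=\sqrt{w_i}$. The admissible choice $\beta_i=(\Delta d)_i/d_i$ has $w^T\beta=d^T\Delta d$. The program $\inf\{w^T\gamma:C+\diag(\gamma)\succeq0\}$ is strictly feasible and bounded below. By semidefinite duality, its value is $-\tr(CX)$ for some $X\succeq0$ with diagonal $w$. Hence
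\begin{align}\label{sep}
\kappa w^Tp<d^T\Delta d-\tr(CX).
\end{align}

Let $(\xi_1,\dots,\xi_n)$ be a centered Gaussian vector with $\E\xi_i\xi_j=X_{ij}/(d_id_j)$, and put $u_i=\max\{|\xi_i|,\theta\}$. Conditionally on this vector, choose independent signs $s_i\in\{\pm1\}$ with means $\xi_i/u_i\in[-1,1]$. Define $x_i=d_is_iu_i$. Then
$$
\E x_i^2=\kappa w_i,\qquad \E x_ix_j=X_{ij}\quad(i\neq j).
$$

We claim that $\E u_iu_j\geq1$ for $i\neq j$. Since $u_j$ is an even function of $\xi_j$, we may assume that the correlation $\rho$ of $\xi_i$ and $\xi_j$ is nonnegative. The pair is then distributed as
$$
\big(\sqrt\rho\,\eta_0+\sqrt{1-\rho}\,\eta_1,\ \sqrt\rho\,\eta_0+\sqrt{1-\rho}\,\eta_2\big)
$$
with independent standard normal $\eta_0,\eta_1,\eta_2$. Given $\eta_0$, the variables $u_i$ and $u_j$ are independent and identically distributed. So
$$
\E u_iu_j=\E\big(\E[u_i\mid\eta_0]^2\big)\geq(\E u_i)^2=1.
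$$
Thus $\E|x_i||x_j|\geq d_id_j$. Taking the expectation in \eqref{valid} and using $\Delta\geq0$, we get
$$
0\leq\kappa w^Tp+\tr(CX)-d^T\Delta d,
$$
which contradicts \eqref{sep}. Finally, $\alpha'=\kappa\alpha+\frac{\kappa-1}2h$, and \eqref{mainBound} follows by choosing a valid $\alpha$ with $\delta(\alpha)=\delta^*$.
\end{proof}

For comparison, the matrix cube theorem provides $\beta$ with $\diag(\beta)\succeq\frac2\pi\Delta$ and $C+\diag(p-\beta)\succeq0$. Averaging \eqref{valid} over the signs of $x$ gives $\diag(p)\succeq\Delta$. Adding $(1-\frac2\pi)p$ to both $\beta$ and $p$ then yields the statement of Theorem~\ref{thmKappa} with the larger constant $2-\frac2\pi$.

\subsection*{Optimality of the constant}

We now show that the bound \eqref{mainBound} marks the limit of polynomial-time computation.

\begin{theorem}\label{thmHard}
Let $c_1,c_2\geq0$ be constants.
\begin{enumerate}[(a)]
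\item Suppose that a polynomial-time algorithm returns, for every rational instance with $r=e$ and $h\geq0$, a valid $\alpha$ such that
$$
\delta(\alpha)\leq c_1\delta^*+\frac{c_2}2\sum_{i=1}^nh_{ii}r_i^2.
$$
If $c_1<\kappa$ or $c_2<\kappa-1$, then $\mathrm{P}=\mathrm{NP}$. For $c_1<\kappa$, the instances with $h=0$ suffice.
\item If $c_1<\kappa$, then there is an instance with $r=e$, $h=0$ and $\delta_S>c_1\delta^*$.
\end{enumerate}
\end{theorem}

The proof uses two published results. Let $V$ be a finite set and let $\E_v$ denote the average over $v\in V$. We call a subspace $L\subseteq(\R^k)^V$ \emph{$\eps$-flat} if
$$
\E_v\|a_v\|_\infty\leq\eps\big(\E_v\|a_v\|_2^2\big)^{1/2}
\quad\forall a=(a_v)_{v\in V}\in L.
$$

\begin{lemma}[Bri\"et, Regev and Saket \cite{Bri2017}, building on \cite{Gur2016}]\label{lemBRS}
For every $\eps>0$ there is $k$ such that it is NP-hard to distinguish the following two cases for a subspace $L\subseteq(\R^k)^V$ given by rational linear equations:
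\begin{itemize}
\item[(Y)] $L$ contains an element $a$ such that every $a_v$ is a standard unit vector;
\item[(N)] $L$ is $\eps$-flat.
\end{itemize}
\end{lemma}

This is the real case of the reduction in \cite[Section~3]{Bri2017}, applied to the identity map from $\ell_2^k$ to $\ell_\infty^k$ with their parameters $\eta=1$ and $\tau=\eps/2$. The hypotheses of their Theorem~3.1 hold because $\|b\|_\infty\leq\|b\|_4\leq\|b\|_2$. Case (Y) is shown in the proof of their Lemma~3.2, and case (N) is their Lemma~3.3.

\begin{lemma}[mean central limit theorem \cite{Gol2010}]\label{lemCLT}
Let $0\neq b\in\R^k$, let $s$ be uniform on $\{\pm1\}^k$, and let $\chi:\R\to\R$ be $\lambda$-Lipschitz. Then
$$
\big|\E\chi(b^Ts)-\E\chi(\|b\|_2\,\xi)\big|
\leq\lambda\frac{\sum_i|b_i|^3}{\|b\|_2^2}\leq\lambda\|b\|_\infty.
$$
\end{lemma}

Fix an integer $m\geq2$ and put $\eps=1/m$. Given $L\subseteq(\R^k)^V$, we index the coordinates of $\R^n$ by the triples
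$$
(v,s,l)\in V\times\{\pm1\}^k\times\{1,\dots,m^2\}.
$$
For $x\in\R^n$ we write $\|x\|^2=\frac1n\sum_ix_i^2$ and $\mu(x)=\frac1n\sum_i|x_i|$. Each $a\in L$ defines a vector $y^a\in\R^n$ with entries $y^a_{(v,s,l)}=a_v^Ts$, and $\|y^a\|^2=\E_v\|a_v\|_2^2$. Let $P$ be the orthogonal projector onto $\{y^a:a\in L\}$, and let $Q$ be the orthogonal projector that averages over $l$. The range of $P$ lies in that of $Q$, so $Q-P$ is an orthogonal projector too. Define
$$
q(x):=\theta\mu(x)^2+\omega\|Px\|^2-m\|(Q-P)x\|^2.
$$

\begin{proposition}\label{propFlat}
If $L$ is $\eps$-flat, then $q(x)\leq(1+3\eps)\|x\|^2$ for all $x\in\R^n$.
\end{proposition}

\begin{proof}
Let $\|x\|=1$ and $\mu=\mu(x)\leq1$. Put $y=Px=y^a$ and $z=(Q-P)x$, so that $\|y\|\leq1$. The function $\psi(t)=(|t|-\theta\mu)_+^2$ is convex and differentiable, with $|\psi'(t)|\leq2|t|$. Write $\Psi(x)=\frac1n\sum_i\psi(x_i)$. Jensen's inequality gives $\Psi(x)\geq\Psi(Qx)$. Combining it with the tangent inequality at $y$ and the Cauchy--Schwarz inequality, we get
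\begin{align}\label{step1}
1-(2\theta-\theta^2)\mu^2=\frac1n\sum_i(|x_i|-\theta\mu)^2
\geq\Psi(x)\geq\Psi(y+z)\geq\Psi(y)-2\|z\|.
\end{align}

Next, for all $\sigma,t\geq0$,
$$
\psi(\sigma t)\geq(t-\theta)_+(t\sigma^2-\theta\mu^2).
$$
This is clear unless $t>\theta$ and $t\sigma^2>\theta\mu^2$. In that case $\sigma t>\theta\mu$, and the left side minus the right side equals $t\theta(\sigma-\mu)^2\geq0$. Substituting $t=|\xi|$ and using \eqref{ident} gives
$$
\E\psi(\sigma\xi)\geq\omega\sigma^2-\theta(1-\theta)\mu^2.
$$

The function $t^2-\psi(t)$ is $2$-Lipschitz, since $\theta\mu\leq1$. The variables $a_v^Ts$ and $\|a_v\|_2\,\xi$ have equal second moments. So Lemma~\ref{lemCLT} yields, for each $v$,
$$
\E\psi(a_v^Ts)\geq\omega\|a_v\|_2^2-\theta(1-\theta)\mu^2-2\|a_v\|_\infty.
$$
Averaging over $v$ and using flatness, we obtain $\Psi(y)\geq\omega\|y\|^2-\theta(1-\theta)\mu^2-2\eps$. Together with \eqref{step1}, this gives
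$$
\theta\mu^2+\omega\|y\|^2\leq1+2\eps+2\|z\|\leq1+3\eps+m\|z\|^2.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmHard}]
Fix rational numbers $\theta',\omega'\in[0,1]$ within $\eps$ of $\theta,\omega$, and put $B=m(Q-P)-\omega'P$. Consider the instance with $r=e$ in which the diagonal intervals are $[0,0]$, the matrix $C$ is the off-diagonal part of $B$, and $\Delta=\frac{\theta'}n(ee^T-I_n)$. For fixed $m$ and $k$, it is computed from $L$ in polynomial time. We have
\begin{align*}
F(x)&:=|x|^T\Delta|x|-x^TCx\\
&\phantom{:}=n\big(\theta'\mu(x)^2+\omega'\|Px\|^2-m\|(Q-P)x\|^2\big)
 +\sum_i\Big(B_{ii}-\frac{\theta'}n\Big)x_i^2.
\end{align*}
From $0\leq P_{ii}\leq Q_{ii}=m^{-2}$ and $n\geq m^2$ we get $|B_{ii}-\theta'/n|\leq\eps$. Therefore
\begin{align}\label{approx}
|F(x)-nq(x)|\leq3\eps\,x^Tx.
\end{align}

If $L$ is $\eps$-flat, then Proposition~\ref{propFlat} and \eqref{approx} give $F(x)\leq(1+6\eps)x^Tx$. By \eqref{valid}, the vector $\alpha=\frac12(1+6\eps)e$ is valid, and so
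\begin{align}\label{caseN}
\delta^*\leq(1+6\eps)\frac n2.
\end{align}
In case (Y), the vector $z=y^a$ has entries $\pm1$ and satisfies $Pz=Qz=z$. Thus $q(z)=\theta+\omega=\kappa$. By \eqref{minForm}, some $A\in\iH$ has $z^TAz=-F(z)$. Hence \eqref{envelope} and \eqref{approx} give
\begin{align}\label{caseY}
\delta^*\geq\tfrac12F(z)\geq(\kappa-3\eps)\frac n2.
\end{align}

(a) If $c_1<\kappa$, choose $m$ so that $c_1(1+6\eps)<\kappa-3\eps$. By \eqref{caseN} and \eqref{caseY}, the value $\delta(\alpha)$ of the output distinguishes (N) from (Y), and Lemma~\ref{lemBRS} applies.

If $c_2<\kappa-1$, replace every diagonal interval by the point $1+6\eps$. In case (N) we now have $\delta^*=0$, so the output satisfies $\delta(\alpha)\leq c_2(1+6\eps)\frac n2$. In case (Y), the same vector $z$ gives $\delta(\alpha)\geq(\kappa-1-9\eps)\frac n2$. For large $m$, these bounds again distinguish the two cases.

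(b) Choose $m$ so that $c_1(1+6\eps)<\kappa-3\eps$. Let $k\geq3m^4$ be a power of four, and let $W$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, that is, a normalized Hadamard matrix. Put
$$
V=\{\pm1\}^k,\qquad L=\{(W\diag(v)b)_{v\in V}:\ b\in\R^k\}.
$$
If $\|b\|_2=1$, then $a_v=W\diag(v)b$ is a unit vector, and each of its entries has fourth moment at most $3/k^2$ over $v$. So $\E_v\|a_v\|_\infty\leq(3/k)^{1/4}\leq\eps$. Thus $L$ is $\eps$-flat and \eqref{caseN} holds.

Let $y^1,\dots,y^k\in\R^n$ correspond to the standard unit vectors $b$, and put $X=\frac1k\sum_jy^j(y^j)^T\succeq0$. Its diagonal entries are $\frac1k\|\diag(v)W^Ts\|_2^2=1$, and $BX=-\omega'X$. Hence $-\tr(CX)=\omega'n+\tr B$. Every feasible point of \eqref{sdp} satisfies $e^T\beta\geq e^T\Delta e$ and $e^T(2\alpha-\beta)\geq-\tr(CX)$. Adding these inequalities gives
$$
2\delta_S\geq(\theta'+\omega')n+\sum_i\Big(B_{ii}-\frac{\theta'}n\Big)
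\geq(\kappa-3\eps)n>2c_1\delta^*.\qedhere
$$
\end{proof}

The lower bounds in case (Y) come from \eqref{envelope}, which holds for every convex underestimator. Part (a) therefore applies to any polynomial-time method that derives a guaranteed separation distance from $\iH$ and $\ix$, whatever form its underestimator has.

\section{Conclusion}

Hlad\'{i}k's second local improvement method computes the optimal Gerschgorin scaling. For an irreducible $H$ that is not positive semidefinite, this scaling is unique up to a multiple and is characterized by \eqref{cond}. A sign test on the midpoint matrix then tells whether any valid $\alpha$ is better. If one is, the program \eqref{sdp} comes within the factor $\kappa=1.1942\ldots$ of every valid shifted diagonal, and no smaller constant is attainable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. We have not tested whether the tighter bounds repay the cost of \eqref{sdp} inside a branch \& bound code.

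\end{document}
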